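# Forecasting emergence in SGD learning of shallow neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether the time at which a network acquires a skill can be predicted from the earlier part of its training run. The task is binary classification of $x\sim\mathcal N(0,I_d)$ with $\mathbb E[y\mid x]=\psi(v\cdot x)$, where $v$ is a uniformly random direction and $\psi$ is even with information exponent $k\ge4$. A two-layer ReLU network of width at most $d^c$ is trained by online SGD with batch size $B\ge d$ and step size $\eta$, where $B/\eta=d^{k/2+\gamma}$. Its loss stays flat and then drops at a step $T$, after about $d^{k-1+\gamma}$ samples. The forecaster sees every weight, gradient, label and pre-activation exactly, but not the raw inputs. We show that forecasting has a threshold at $\gamma=1/2$. For $0<\gamma<1/2$, the run is indistinguishable from training on random labels until step $(1-o(1))T$, and the longest possible warning is a fraction $d^{-(1/2-\gamma)(1-2/k)}$ of the plateau, up to arbitrarily small powers of $d$. For $\gamma>1/2$, three early checkpoints determine $T$ up to a factor $1\pm o(1)$. In particular, no task-agnostic measure of hidden progress works for every successful training run.

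## 1 Introduction

Gradient training on low-dimensional targets often produces a long loss plateau followed by an abrupt drop [BGJ21, BEG+22], and large models acquire some skills just as abruptly [WTB+22, GHL+22]. Ren, Nichani, Wu and Lee [RNWL25] located this drop precisely for shallow networks. Neurons race towards the target, and the best initial overlap wins. That overlap fixes the time of the drop up to a factor $1\pm o(1)$, and all overlaps stay small until just before it.

Since the time is fixed in advance, one may hope to read it off the run. Barak et al. [BEG+22] introduced *hidden progress measures*: functions of the training state that improve during the plateau and predict its end. They found one for sparse parity, using the basis in which the target is sparse. Nanda et al. [NCL+23] built measures for modular addition by reverse-engineering the trained network. They left open the construction of task-independent measures, and the prediction of a transition before it occurs. Several empirical candidates have since been proposed [NZP+23, CUC+26, How26]. To our knowledge, it was not known whether such a measure always exists.

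We answer this question using the task

$$x\sim\mathcal N(0,I_d),\qquad y\in\{\pm1\},\qquad \mathbb E[y\mid x]=\psi(v\cdot x),$$

in which the forecaster knows everything about the problem except $v$. An impossibility proof faces three obstacles.

- **Training succeeds.** Existing indistinguishability results show that training *fails*, because the run barely depends on the target [Sha18, AS20]. Our run depends on $v$ strongly enough to learn it.
- **Exact observations.** Those results perturb the gradients by noise or rounding. Without a perturbation, a suitably designed model can extract single examples from a minibatch gradient [AKM+21].
- **Long adaptive runs.** Each gradient is taken at a point that depends on all earlier ones, and errors add up over polynomially many steps.

### 1.1 Our Contributions

We determine how much warning a training run can give.

**Theorem (Informal).** *Suppose SGD is tuned so that the loss drops at step $T$, after about $d^{k-1+\gamma}$ samples.*

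*(a) If $0<\gamma<1/2$, the longest reliable warning is about $T\,d^{-(1/2-\gamma)(1-2/k)}$ steps. Before then, the run gives no better estimate of $T$ than a blind guess.*

*(b) If $\gamma>1/2$, then $T$ can be estimated to within a factor $1\pm o(1)$ after $o(T)$ steps.*

The standard sample complexity of online SGD on such tasks is $d^{k-1}$ [BGJ21]. Sample-efficient runs therefore give almost no warning, and a predictable run costs a factor $\sqrt d$ more data. The proof has two ingredients.

- *Sharp transitions.* We adapt the race analysis of [RNWL25] to ReLU networks with the logistic loss. There it shows that tasks do not interfere. Here it shows that almost all evidence about $v$ enters the run at the very end of the plateau.
- *An information bound for exact gradients.* We bound the evidence in a run in terms of the overlap between $v$ and the first layer. This bound allows any depth, loss and gradient-based optimizer.

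**Organization.** Section 2 gives the setting and results, and Section 3 outlines the argument. Appendix A discusses further related work. Appendices B–E contain the proofs.

## 2 Problem Setting and Main Results

### 2.1 Setting and Algorithm

**Task.** The direction $v$ is uniform on $\mathbb S^{d-1}$. We write $\mathbb P$ for probabilities under this task, and $\mathbb P_0$ when the labels are replaced by fair coins. Let $h_n$ be the normalized Hermite polynomials.

**Assumption 2.1 (Link function).** The function $\psi:\mathbb R\to[-1,1]$ is even, and $\psi=\sum_{n\ge k}\hat\psi_nh_n$ with $\hat\psi_k\ne0$ and $k\ge4$.

*Remark.* Labels may be noiseless. For $k=4$, let $\psi(s)$ be the sign of $(s^2-a^2)(b^2-s^2)$. Choose $a<1<b$ so that $ae^{-a^2/2}=be^{-b^2/2}$ and $\{a<|s|<b\}$ has Gaussian measure $1/2$.

**Architecture: two-layer ReLU network.** Let $\sigma$ be the ReLU, let $m$ be even, and set

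$$f(x)=\sum_{j=1}^m a_j\,\sigma(w_j\cdot x).$$

The initial $w_j$ are independent and uniform on the sphere of radius $\alpha=d^{-k}$. Half of the neurons are *positive*, with $a_j=\alpha$ initially, and the rest are *negative*, with $a_j=-\alpha$.

**Algorithm: online SGD.** Both layers are trained by plain SGD on the logistic loss, with $B$ fresh samples per step and step size $\eta$. For a fixed $\gamma>0$ we assume

$$B\ge d,\qquad \eta\le\log^{-2}d,\qquad \Theta:=B/\eta=d^{k/2+\gamma}.$$

The plateau has length of order $N:=d^{k/2-1}/\eta$, up to logarithmic factors. We follow the run up to the horizon $H:=\lceil N\log d\rceil$.

**Observation: the training log.** The $\sigma$-field $\mathcal F_t$ contains the initialization and the forecaster's private randomness. For each step before $t$, it also contains:

- the labels $y_i$ of the batch;
- all pre-activations $w_j\cdot x_i$;
- the batch gradient.

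It therefore determines all weights up to time $t$ and the loss on every earlier training example. An *alarm* is a stopping time $\tau$ of $(\mathcal F_t)$. Its computational cost is not restricted.

### 2.2 The Time of Emergence

The Hermite coefficient $\hat\sigma_k$ of the ReLU is nonzero for even $k$. Put $A=\hat\psi_k\hat\sigma_k/2$. After flipping the labels if necessary, $A>0$. Define

$$\beta=k(k-2)A,\qquad \bar T=\frac1{\beta\eta}\Big(\max_{j\text{ positive}}|w_j(0)\cdot v|/\alpha\Big)^{2-k}.$$

Let $L_t$ be the population loss. The *emergence time* $T$ is the first step with $L_t\le\log2-c_0$, where $c_0>0$ is a small constant depending only on $\psi$. All limits are taken as $d\to\infty$.

**Theorem 2.2 (Sharp transition).** *There is $c>0$ such that, for $m\le d^c$ and with probability $1-o(1)$, we have $T=(1+o(1))\bar T$, and $L_t=\log2+o(1)$ for all $t\le T-C\eta^{-1}\log d$.*

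### 2.3 Limits of Forecasting

**Theorem 2.3 (Main theorem).** *Fix $\gamma,\varepsilon>0$ and put $\nu=(\frac12-\gamma)(1-\frac2k)$. There is $c>0$ such that the following hold for $m\le d^c$.*

*(a) **(No early alarm.)** If $\gamma<1/2$, every alarm $\tau$ satisfies*

$$\mathbb P\big(\tau\le T-Nd^{-\nu+\varepsilon}\big)\le\mathbb P_0(\tau\le H)+o(1).$$

*(b) **(No progress measure.)** If $\gamma<1/2$, then for every alarm $\tau$, every $\mathcal F_\tau$-measurable estimate $\hat T$ and every fixed $\vartheta\in(0,1/4)$,*

$$\mathbb P\big(\tau\le T-Nd^{-\nu+\varepsilon},\ |\hat T/T-1|\le\vartheta\big)\le Cm\vartheta+o(1).$$

*(c) **(Matching alarm.)** If $\gamma<1/2$, there is an alarm that uses only the weights and satisfies*

$$\mathbb P_0(\tau\le H)\to0,\qquad \mathbb P\big(\tau\le T-Nd^{-\nu-\varepsilon}\big)\to1.$$

*(d) **(Early forecast.)** If $\gamma>1/2$, there is an estimate $\hat T$, computed from three checkpoints at steps $o(T)$, with $\hat T/T\to1$ in probability.*

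We note three points.

- Part (a) says that any rule that warns early also raises false alarms on pure noise. Part (c) shows that the exponent $\nu$ is exact.
- Part (b) does not refer to random labels. At any fixed width, it rules out a consistent estimate of the fraction $t/T$ of the plateau that has elapsed, even when the skill is known to be coming. The term $Cm\vartheta$ is our bound for a blind guess.
- As in [BEG+22], a progress measure is a function of the run, not of the raw inputs. Some such restriction is necessary, since about $d^{k/2}$ raw samples suffice to estimate $v$ [DPLB24]. For $B=1$, the gradients reveal those samples.

### 2.4 General Architectures and Optimizers

Consider any model $x\mapsto F(Wx;\theta)$ with $W\in\mathbb R^{m\times d}$ and any loss. Let the parameters at time $t$ be any $\mathcal F_t$-measurable quantities, with an initialization independent of $v$. This includes momentum and Adam.

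Let $\Pi_t$ be the projection onto the row space of $W_t$, and let $X_t\in\mathbb R^{B\times d}$ hold the batch. By the chain rule, the first-layer gradient is $D_t^\top X_t$. The matrix $D_t\in\mathbb R^{B\times m}$ and all other gradients are functions of $\mathcal F_t$ and $(y_i,\Pi_tx_i)_{i\le B}$. Let $Q_t$ be a matrix whose columns are an orthonormal basis of the column space of $D_t$. Put

$$\Lambda=m\log d,\qquad \rho_t=\max\{|\Pi_tv|,\ d^{-1/2}\}.$$

Given $\varepsilon>0$, call step $t$ *quiet* if both of the following hold:

- **(Q1)** $\rho_t\le d^{-1/4}$, $\ B\rho_t^{2k-2}\le d^{-\varepsilon}$, and $\sum_{s\le t}B\rho_s^{2k-2}\le d^{1/2-\varepsilon}$.
- **(Q2)** $|\Pi_tx_i|\le\Lambda$ for every $i$, and every row of $Q_t$ has norm at most $\Lambda/\sqrt B$.

Condition (Q1) says that the overlap is small. Condition (Q2) says that no linear combination of the gradients isolates a few examples. Let $t_v$ be the first step that is not quiet.

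**Theorem 2.4 (Information bound).** *Let $B\ge d$ and $m\le d^{\varepsilon/(10k)}$, with $0<\varepsilon\le1/4$. For every bounded alarm $\tau$ and every event $\mathcal A\in\mathcal F_\tau$,*

$$\mathbb P\big(\mathcal A,\ \tau\le t_v\,\big|\,\mathcal F_0,\Pi_0v\big)\le\mathbb P_0(\mathcal A\mid\mathcal F_0)+Cd^{-\varepsilon/4}.$$

The bound holds conditionally on the initial overlaps $\Pi_0v$, which determine $\bar T$. This is what gives Theorem 2.3(b).

## 3 Overview of Proof Ideas

This section is heuristic.

### 3.1 The Idealized Learning Dynamics

The overlap $u$ of a positive neuron grows by about $\eta kAu^{k-1}$ per step. Thus $|u|^{2-k}$ falls at the constant rate $\beta\eta$, and a neuron with overlap $u$ is $|u|^{2-k}/(\beta\eta)$ steps from emergence. A small gap between the two best initial overlaps keeps every other neuron near $d^{-1/2}$ until the winner arrives.

### 3.2 The Evidence in the Log

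A batch gradient behaves like a Gaussian vector with covariance of order $I_d/B$ and mean of order $u^{k-1}v$. By the time the winner has overlap $u$, the accumulated squared signal-to-noise ratio is

$$\sum_tBu_t^{2k-2}\asymp\Theta u^k.$$

For most of the plateau, this is $d^\gamma$. Learning requires it to exceed a constant. Detecting a shift in an *unknown* direction of $\mathbb R^d$ requires it to exceed $\sqrt d$. So for $\gamma<1/2$, nothing is visible until the overlap reaches

$$\rho_*:=(\sqrt d/\Theta)^{1/k},$$

at which point only $\rho_*^{2-k}/\eta=Nd^{-\nu}$ steps remain, up to a constant.

### 3.3 From Gaussian to Exact Gradients

A central limit theorem in $\mathbb R^d$ would be too inaccurate to sum over the run. We instead condition on the labels and pre-activations. The gradient is then exactly Gaussian in all remaining directions but one, and that direction carries an $m$-dimensional weighted sum of independent variables. We bound the $\chi^2$-divergence of this sum directly. The second moment method then supplies the factor $\sqrt d$.

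## 4 Conclusion

The time of emergence can be fixed at initialization and still be invisible in the entire training log until the last moment. For the networks studied here, we found both the noise level at which this happens and the exact exponent of the available warning.

Our results need a first layer much narrower than the input and a batch size of at least $d$. We expect wide layers to reveal more. The sharp transition is proved only for SGD, although the information bound allows other optimizers. Binary labels also matter: with real-valued labels, as in [RNWL25], the covariance of the gradient noise can reveal $v$, and we make no claim about that case.

## A Additional Related Works

**Predicting transitions.** Baherwani et al. [BCQ+26] observe that the same capability appears at different times for different seeds. Howe [How26] reports per-seed forecasts with controlled false alarms in transformer experiments. Our theorem is compatible with success on particular tasks, and shows that such success cannot be universal. The statistic in our upper bounds is a windowed version of Pflug's gradient-correlation diagnostic [Pfl90].

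**Techniques.** The drift-plus-martingale analysis goes back to [BGJ21]. Selection by the largest initial overlap appears in [BGP24]. Its quantitative form, with an anti-concentration gap and a transition time accurate to $1\pm o(1)$, is from [RNWL25]. Glasgow [Gla24] analyzes minibatch SGD on ReLU networks with the logistic loss and small initialization.

The second moment method for mixtures is classical [IS03], and likelihood ratios truncated according to overlap are used in [SER18]. Lemma D.1 is related to the $\chi^2$ central limit theorem of [BCG19]. We need a weighted, multivariate and quantitative version, which we prove directly.

## B Structure of Gradient and Initialization

Constants $C$ may depend on $\psi,\gamma,\varepsilon$. We choose $c$ so small that each of the finitely many expressions $\Lambda^Cd^{-c'}$ below, with $c'>0$, tends to zero.

We divide all weights by $\alpha$. Thus $|a_j(0)|=|w_j(0)|=1$ and $f=\alpha^2\sum_ja_j\sigma(w_j\cdot x)$. The neuron index is dropped when possible.

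### B.1 Population and Batch Gradients

Put $\bar w=w/|w|$, $u=\bar w\cdot v$ and $\tilde y=y/(1+e^{yf(x)})$. One SGD step is

$$w^+=w+\eta ag,\qquad a^+=a+\eta\,w\cdot g,\qquad g=\frac1B\sum_{i=1}^B\tilde y_i\mathbf 1\{w\cdot x_i>0\}x_i.\tag{1}$$

Let $M=\alpha^2\sum_j|a_j||w_j|$, so that $\|f\|_{L^2}\le M$. Define

$$U(u)=\tfrac12\mathbb E[y\sigma(\bar w\cdot x)]=\tfrac12\sum_n\hat\psi_n\hat\sigma_nu^n=Au^k+O(u^{k+2}).$$

This function is even, continuous on $[-1,1]$, and analytic on $(-1,1)$.

**Lemma B.1.** *We have*

$$g=U(u)\bar w+U'(u)(v-u\bar w)+\mathrm{err}+\zeta,$$

*where the first two terms sum to a vector of norm at most $1$, and $|\mathrm{err}|\le M$. Given $v$ and the past, $\zeta$ is centered and $\mathbb Ee^{e\cdot\zeta}\le e^{C|e|^2/B}$ for every $e\in\mathbb R^d$. Under $\mathbb P_0$ the same holds with $U=0$.*

*Proof.* The first two terms are $\nabla_w(|w|U(u))=\frac12\mathbb E[y\mathbf 1\{w\cdot x>0\}x]$. The second is read as $0$ when $|u|=1$. The norm bounds follow from $|\tilde y-y/2|\le|f|/4$ and $|\mathbb E[\varphi(x,y)x]|\le\|\varphi\|_{L^2}$. Finally, $g$ is an average of $B$ independent vectors, and the product of each with $e$ is at most $|e\cdot x_i|$ in absolute value. ∎

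Apply Azuma's inequality and a union bound. With probability $1-o(1)$, for all neurons, all $t\le H$ and all intervals $J\subset[0,H]$,

$$|\zeta_t|^2\le Cd/B,\qquad\Big|\sum_{t\in J}e_t\cdot\zeta_t\Big|\le\Lambda\sqrt{|J|/B}.\tag{2}$$

This holds simultaneously for any given family of $\mathrm{poly}(d)$ predictable sequences with $|e_t|\le4$. We use it with $e_t$ equal to $v$, $\bar w_t$ or $w_t$. We also use it with $a_t$ times one of the following: $v$, a coordinate vector, or the direction of an earlier increment of $w$. Each sequence is set to zero when its norm exceeds $4$.

With $\delta:=d^{-\min(\gamma,1)/2}$, the choice of $\Theta$ gives

$$\eta\sqrt{H/B}\le\Lambda\delta d^{-1/2}.\tag{3}$$

### B.2 Initialization

Write $z_{j,0}=w_j(0)\cdot v$. Let neuron $1$ be the positive neuron with the largest $|z_{j,0}|$.

**Lemma B.2.** *With probability $1-o(1)$:*

*(a) **(Regularity.)** $\Lambda^{-1}\le\sqrt d\,|z_{j,0}|\le\Lambda$ for all $j$, and $|w_j(0)\cdot w_l(0)|\le\Lambda/\sqrt d$ for all $j\ne l$.*

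*(b) **(Gap.)** $|z_{j,0}|\le(1-\Lambda^{-3})|z_{1,0}|$ for every other positive neuron $j$.*

*(c) **(Horizon.)** $\bar T\le H/2$.*

*Moreover, $\mathbb P(|t/\bar T-1|\le\vartheta\mid\mathcal F_0)\le Cm\vartheta$ for all $t$ and all $\vartheta\le1/2$.*

*Proof.* Before relabeling, each $\sqrt d\,z_{j,0}$ has density at most $Ce^{-s^2/4}$, whether we condition on $v$ or on $\mathcal F_0$. Hence $\log|z_{j,0}|$ has bounded density. Given $v$, these variables are independent.

The three events therefore fail with probabilities $O(m/\Lambda)$, $O(m^2/\Lambda^3)$ and $O((\log d)^{-1/(k-2)})$. The last claim is a union bound over the neuron that attains the maximum in $\bar T$. ∎

In Appendices C and E we work on the events of (2) and Lemma B.2.

## C Online SGD Dynamics

### C.1 The Plateau

Let $\Gamma(u)=uU(u)+(1-u^2)U'(u)=kAu^{k-1}(1+O(u^2))$. Define the denoised overlap

$$z_t=z_0+\eta\sum_{s<t}a_s\Gamma(u_s).$$

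Fix a small constant $u_0>0$. Let $t_1$ be the first time at which $|z_{j,t}|\ge u_0$ for some $j$.

**Lemma C.1.** *We have $t_1<H$, and the following hold for $t\le t_1$.*

*(a) Every neuron satisfies $|z_t|\ge\Lambda^{-2}d^{-1/2}$ and*

$$|a_t-a_0|+|w_t-w_0|\le C(|z_t|+\Lambda^2\delta),\qquad u_t=z_t\big(1+O(\Lambda^4\delta+|z_t|)\big).$$

*(b) For $t<t_1$ we have $z_{t+1}-z_t\asymp\eta a_0z_t^{k-1}$ and*

$$|z_{t+1}|^{2-k}=|z_t|^{2-k}-a_0\beta\eta\big(1+O(\Lambda^4\delta+|z_t|)\big).\tag{4}$$

*(c) For $j\ne1$, $|z_{j,t}|\le\Lambda^3d^{-1/2}$.*

*(d) $t_1-t=\big(1+O(\Lambda^4\delta+|z_{1,t}|)\big)\,|z_{1,t}|^{2-k}/(\beta\eta)$.*

*Proof.* We argue by induction on $t<\min(t_1,H)$. Assume that, up to time $t$, every neuron has $|a_s-a_0|\le1/2$, $|w_s-w_0|\le1/2$ and $|z_s|\ge\Lambda^{-2}d^{-1/2}$.

Then $M_s\le3m\alpha^2$, so the error terms of Lemma B.1 contribute at most $d^{-k}$ over the whole run. By (1)–(3),

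$$|w_s\cdot v-z_s|\le C\Lambda^2\delta d^{-1/2}\qquad(s\le t+1).\tag{5}$$

Hence $u_s/z_s\in[1/2,3]$ for $s\le t$. For small $u_0$, this gives $z_{s+1}-z_s\asymp\eta a_0z_s^{k-1}$. So $|z_s|$ increases for positive neurons and decreases for negative ones, and

$$\eta\sum_{s\le t}|u_s|^{k-1}\le C(|z_{t+1}|+|z_0|).$$

The drift of $(a,w)$ in one step is $O(\eta|u_s|^{k-1})$. The accumulated noise has norm $O(\Lambda^2\delta)$, by (2) applied to each coordinate. Also $|z_0|\le\Lambda\delta$. This proves the displacement bound in (a) at time $t+1$.

The constants so far do not depend on $u_0$, so the displacement is below $1/2$ when $u_0$ is small. Moreover,

$$|z_{t+1}|^{2-k}\le|z_0|^{2-k}+C\eta H\le C(\Lambda\sqrt d)^{k-2},$$

which gives the lower bound on $|z_{t+1}|$ and closes the induction.

The formula for $u_t$ follows from (5) and the displacement bound. Substituting it into the definition of $z_{t+1}$ and taking the power $2-k$ gives (4).

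For a positive neuron, comparison with $\int z^{2-k}\,dz$ gives $\eta\sum_{t\le s<t'}|z_s|\le C|z_t|^{3-k}$. Summing (4), we obtain

$$|z_t|^{2-k}-|z_{t'}|^{2-k}=\beta\eta(t'-t)\big(1+O(\Lambda^4\delta)\big)+O(|z_t|^{3-k})\tag{6}$$

for $t\le t'\le\min(t_1,H)$. For neuron $1$ and $t=0$, this shows $\min(t_1,H)\le(1+O(\Lambda^4\delta))\bar T$. Thus $t_1<H$.

For any other positive neuron, (6) and the gap in Lemma B.2 give

$$|z_{j,t}|^{2-k}\ge(1-O(\Lambda^4\delta))|z_{j,0}|^{2-k}-(1+O(\Lambda^4\delta))|z_{1,0}|^{2-k}\ge\tfrac12\Lambda^{-3}|z_{j,0}|^{2-k}.$$

This proves (c), since overlaps of negative neurons decrease. So neuron $1$ is the one that reaches $u_0$, and (6) with $t'=t_1$ gives (d). ∎

### C.2 The Descent

**Lemma C.2.** *For a suitable $c_0>0$, we have $t_1\le T\le t_1+C\eta^{-1}\log d$.*

*Proof.* Up to time $t_1$, $|L_t-\log2|\le M_t=o(1)$. Hence $T\ge t_1$.

Replacing $v$ by $-v$ if necessary, $u_{1,t_1}\in[u_0/2,2u_0]$. We may assume that $U$ increases on $[0,2u_0]$. Choose $c_1\in(0,U(u_0/2))$ different from $U(1)$ and from all critical values of $U$ in $(0,1)$. Let $\mathcal I$ be the component of $\{u\in(0,1]:U(u)>c_1\}$ that contains $u_{1,t_1}$. At each endpoint of $\mathcal I$ other than $1$, the derivative $U'$ is nonzero and points into $\mathcal I$.

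For neuron $1$, put $b=a/|w|$ and $r=\alpha^2a|w|$. We show by induction that the following hold for $O(\eta^{-1}\log d)$ steps after $t_1$, until $r$ first exceeds a small constant $c_2$:

1. $u_1\in\mathcal I$ and $b\in[1/2,2]$.
2. Every other neuron has $|a_j|,|w_j|\in[1/2,2]$ and $|u_j|\le d^{-1/4}+C_1r$.

Under these hypotheses, $M\le r+4m\alpha^2$. By (2), we also have $|\zeta\cdot v|,|\zeta\cdot\bar w|\le\Lambda d^{-1/2}$ and $\eta^2|g|^2\le C\eta(\eta+1/d)$.

*The winner.* Expanding (1) gives

$$\begin{aligned}
u^+-u&=\eta b\big[(1-u^2)U'(u)+O(c_2)+o(1)\big],\\
g\cdot\bar w&=U(u)+O(c_2)+o(1)\ \ge\ c_1/2,\\
b^+&=b+\eta(1-b^2)\,g\cdot\bar w+O(\eta^2|g|^2),\\
r^+/r&=1+\eta(b+1/b)\,g\cdot\bar w+O(\eta^2|g|^2).
\end{aligned}$$

Steps in $u$ have size $o(1)$. For small $c_2$ they point inward near each endpoint of $\mathcal I$ other than $1$, so $u$ stays in $\mathcal I$. The quantity $|b-1|$ starts below $1/4$ and grows by at most $C(\eta+1/d)\log d=o(1)$ in total. This preserves hypothesis 1.

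We also get $1+c_1\eta/2\le r^+/r\le1+C\eta$. Consequently $\eta\sum_{t_1\le s<t}r_s^p\le Cr_t^p$ for $p\in\{1,3\}$.

*The other neurons.* Each of $a_j$, $|w_j|$ and $w_j\cdot v$ changes by at most $C\eta(|u_j|^3+r+\Lambda d^{-1/2})$ per step. The total change is at most $C(C_1^3r_t^3+r_t)+o(d^{-1/4})$. Choosing $C_1$ large and then $c_2$ small preserves hypothesis 2.

Thus $r$ enters $[c_2,2c_2]$ within $C\eta^{-1}\log d$ steps. At that time, the inequality $\log(1+e^{-s})\le\log2-s/2+s^2/8$ gives

$$L_t\le\log2-c_1c_2+c_2^2/2+o(1).$$

Take $c_2\le c_1$ and $c_0=c_1c_2/4$. ∎

**Proof of Theorem 2.2.** Combine Lemma C.1(d) at $t=0$ with Lemma C.2. We have $\eta^{-1}\log d=o(\bar T)$, and the loss is $\log2+o(1)$ up to time $t_1$. ∎

## D The Information in the Training Log

### D.1 A Single Batch

We use the Bargmann transform [Bar61]. For $F\in L^2(\mathcal N(0,I_r))$ and $\omega\in\mathbb C^r$, let

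$$\tilde F(\omega)=\mathbb E\big[F(G)e^{\omega\cdot G-\omega\cdot\omega/2}\big],\qquad G\sim\mathcal N(0,I_r),$$

where the dot product is bilinear. This map sends $h_n$ to $\omega^n/\sqrt{n!}$ when $r=1$. It satisfies

$$\|F\|_{L^2}^2=\pi^{-r}\int_{\mathbb C^r}|\tilde F(\omega)|^2e^{-|\omega|^2}d\omega,\qquad|\tilde F(\omega)|\le\|F\|_{L^2}\,e^{|\omega|^2/2}.\tag{7}$$

**Lemma D.1.** *Let $B,m,\varepsilon$ be as in Theorem 2.4. Suppose $d^{-1/2}\le\rho\le d^{-1/4}$ and $B\rho^{2k-2}\le d^{-\varepsilon}$. Let $0\le\rho_0\le\rho$, $|p_i|\le\Lambda\rho$ and $y_i\in\{\pm1\}$. Let $\xi_1,\dots,\xi_B$ be independent, where the density of $\xi_i$ relative to $\mathcal N(0,1)$ is proportional to*

$$F_i(\xi)=1+y_i\psi\Big(p_i+\sqrt{1-\rho_0^2}\,\xi\Big).$$

*Let $Q\in\mathbb R^{B\times r}$, $r\le m$, have orthonormal columns and rows $Q_i$ of norm at most $\Lambda/\sqrt B$. Then*

$$\chi^2\big(Q^\top\xi\,\big\|\,\mathcal N(0,I_r)\big)\le C\Lambda^{4k}B\rho^{2k-2}.$$

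*Proof.* Let $\ell$ be the density of $Q^\top\xi$ relative to $\mathcal N(0,I_r)$. It is bounded. Put $\phi_i=\tilde F_i/\tilde F_i(0)$. Since $Q^\top Q=I_r$, independence gives

$$\tilde\ell(\omega)=\prod_i\phi_i(Q_i\cdot\omega),\qquad\chi^2=\pi^{-r}\int|\tilde\ell(\omega)-1|^2e^{-|\omega|^2}d\omega.$$

*Step 1: small arguments.* Let $\Psi(s)=\sum_{n\ge k}\hat\psi_ns^n/\sqrt{n!}$ be the transform of $\psi$. The identity $\sqrt{n!}\,h_n(s)=\mathbb E(s+\mathrm iG)^n$ gives

$$\tilde F_i(s)=1+y_i\,\mathbb E\,\Psi\Big(p_i+\sqrt{1-\rho_0^2}\,s+\mathrm i\rho_0G\Big).$$

We have $|\Psi(s)|\le C|s|^ke^{|s|^2}$ and $|\Psi'(s)|\le C|s|^{k-1}e^{|s|^2}$. Hence $\tilde F_i(0)=1+o(1)$, and

$$|\phi_i(s)-1|\le\kappa|s|+C|s|^k\quad\text{for }|s|\le1,\qquad\kappa:=C(\Lambda\rho)^{k-1}.\tag{8}$$

Note that $B\kappa^2=o(1)$.

*Step 2: all arguments.* Put $\Phi_i(s)=|\phi_i(s)|^2e^{-|s|^2}$. We claim that, for a constant $c_3>0$,

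$$\Phi_i(s)\le\exp\big(4\kappa^2-c_3\min(|s|^2,1)\big)\qquad(s\in\mathbb C).\tag{9}$$

For $|s|\le s_0$, where $s_0$ is a small constant, (8) gives

$$|\phi_i(s)|\le e^{\kappa|s|+|s|^2/8}\le e^{2\kappa^2+|s|^2/4}.$$

This proves (9) in that range.

For $|s|>s_0$, write $\lambda=|s|^2$. Let $E$ be the sum of $\lambda^n/n!$ over even $n\ge4$, and let $O$ be the sum over odd $n\ge3$. Since $\psi$ is even and $\|\psi\|_{L^2}\le1$, Cauchy–Schwarz gives $|\Psi(s)|^2\le E$. The AM–GM inequality, applied to the two neighbors of each even term, gives $O\ge\sqrt{4/5}\,E$. Therefore

$$(e^{\lambda/2}-1)^2=\sum_{n\ge2}(1-2^{1-n})\frac{\lambda^n}{n!}\ge\tfrac34(E+O)\ge1.4\,E,$$

and so $|\Psi(s)|\le0.85\,(e^{\lambda/2}-1)$.

Translations and dilations act continuously on the bounded function $\psi$ in $L^2(\mathcal N(0,1))$. Thus $\|F_i-1-y_i\psi\|_{L^2}=o(1)$, uniformly in $i$. By the pointwise bound in (7),

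$$|\phi_i(s)|e^{-\lambda/2}\le0.85+0.15\,e^{-s_0^2/2}+o(1).$$

The right side is bounded away from $1$, which proves (9).

*Step 3: the region $|\omega|\le\Lambda$.* Here $|Q_i\cdot\omega|\le\Lambda^2/\sqrt B\le\Lambda^2\rho$. By (8),

$$\sum_i|\phi_i(Q_i\cdot\omega)-1|\le C\Lambda^{2k}\sqrt B\,\rho^{k-1}=o(1).$$

The same bound holds for $|\tilde\ell(\omega)-1|$, with a larger constant. This region therefore contributes at most $C\Lambda^{4k}B\rho^{2k-2}$.

*Step 4: the region $|\omega|>\Lambda$.* We have $|\tilde\ell(\omega)|^2e^{-|\omega|^2}=\prod_i\Phi_i(Q_i\cdot\omega)$. By the Cauchy–Binet formula, some set $I$ of $r$ rows has $\det(Q_I)^2\ge B^{-r}$. A change of variables and (7) give

$$\pi^{-r}\int\prod_{i\in I}\Phi_i(Q_i\cdot\omega)\,d\omega=\det(Q_I)^{-2}\prod_{i\in I}\frac{\|F_i\|_{L^2}^2}{\tilde F_i(0)^2}\le(5B)^m.$$

For the other rows,

$$\sum_{i\notin I}\min(|Q_i\cdot\omega|^2,1)\ge\Lambda^2-m.$$

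Indeed, this holds when $|\omega|=\Lambda$, since then every $|Q_i\cdot\omega|\le1$, and the left side is nondecreasing along rays.

By (9), the contribution of $|\tilde\ell|^2$ to this region is at most $C(5B)^me^{-c_3(\Lambda^2-m)}$. The hypotheses imply $B\le d^{k-1}$, so this is at most $d^{-k}$. The constant $1$ contributes at most $2^me^{-\Lambda^2/2}\le d^{-k}$. Both are smaller than $B\rho^{2k-2}$. ∎

### D.2 Proof of Theorem 2.4

Condition on $\mathcal F_0$ and on $p=\Pi_0v$. Then $v=p+\sqrt{1-|p|^2}\,\mathbf n$, where $\mathbf n$ is uniform on the unit sphere of a subspace of dimension at least $d-m$. If $|p|>d^{-1/4}$, then $t_v=0$ and the claim is immediate. So assume $|p|\le d^{-1/4}$.

**One step.** Fix $v$ and the past, and drop the index $t$. The new entry of the log can be generated in two stages.

The first stage is $(y_i,\Pi x_i)_{i\le B}$. Its likelihood ratio with respect to $\mathbb P_0$ is $\prod_i\big(1+y_i\mathbb E[\psi(v\cdot x_i)\mid\Pi x_i]\big)$. For two directions $v,v'$, the product of these ratios has $\mathbb P_0$-expectation

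$$\Big(1+\sum_{n\ge k}\hat\psi_n^2(\Pi v\cdot\Pi v')^n\Big)^B\le\exp\big(B(\rho\rho')^k\big).\tag{10}$$

Given the first stage, the gradient carries the same information as $Z=Q^\top X(I-\Pi)$. Under $\mathbb P_0$, the rows of $Z$ are independent standard Gaussian vectors in the range of $I-\Pi$.

Let $e$ be the unit vector along $(I-\Pi)v$. Under the task with direction $v$, the variables $\xi_i=x_i\cdot e$ have the conditional laws of Lemma D.1, with $p_i=v\cdot\Pi x_i$ and $\rho_0=|\Pi v|$. All remaining coordinates are still independent standard Gaussians. So the second-stage likelihood ratio is $\ell(Ze)$, and Lemma D.1 applies at a quiet step.

Suppose the step is quiet for both $v$ and $v'$. Under $\mathbb P_0$, the vectors $Ze$ and $Ze'$ are standard Gaussian with cross-covariance $qI_r$, where $q=e\cdot e'$ and $|q|\le2(|v\cdot v'|+d^{-1/2})$. In the Hermite expansion of $\mathbb E_0[\ell(Ze)\ell'(Ze')]$, the degree-$n$ term carries the factor $q^n$. By Cauchy–Schwarz and Lemma D.1,

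$$\mathbb E_0\big[\ell(Ze)\ell'(Ze')\,\big|\,\text{first stage}\big]\le1+C\Lambda^{4k}|q|\,B(\rho\rho')^{k-1}.\tag{11}$$

**The whole run.** For each $v$, define a law $\tilde{\mathbb P}_v$ on logs up to the deterministic bound on $\tau$, as follows.

- If (Q1) fails at a step, draw both stages as under $\mathbb P_0$.
- If (Q1) holds, draw the first stage as under the task $v$. Then draw the second stage as under the task $v$ if (Q2) holds, and as under $\mathbb P_0$ otherwise.

This is well defined because (Q1) depends only on $v$ and the past, and (Q2) only on the past and the first stage. The law $\tilde{\mathbb P}_v$ agrees with the true law on the event $\mathcal A\cap\{\tau\le t_v\}$.

Let $Y^v=\prod_tY_t^v$ be its likelihood ratio with respect to $\mathbb P_0$. If (Q1) fails for $v$ or for $v'$ at step $t$, then $\mathbb E_0[Y^v_tY^{v'}_t\mid\mathcal F_t]=1$. Otherwise, (10) and (11) give

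$$\mathbb E_0[Y_t^vY_t^{v'}\mid\mathcal F_t]\le\exp\Big(C\Lambda^{4k}\big(|v\cdot v'|+d^{-1/2}\big)B(\rho_t\rho_t')^{k-1}\Big).$$

By (Q1) and Cauchy–Schwarz, the sum of $B(\rho_t\rho'_t)^{k-1}$ over these steps is at most $d^{1/2-\varepsilon}$ on every path. Dividing the partial products of $Y_t^vY_t^{v'}$ by these predictable bounds gives a supermartingale. Since $|v\cdot v'|\le d^{-1/2}+|\mathbf n\cdot\mathbf n'|$ and $\Lambda^{4k}=o(d^{\varepsilon/2})$, we obtain

$$\mathbb E_0[Y^vY^{v'}]\le\exp\Big(d^{1/2-\varepsilon/2}\big(|\mathbf n\cdot\mathbf n'|+2d^{-1/2}\big)\Big).$$

For independent $\mathbf n,\mathbf n'$, the variable $\sqrt d\,\mathbf n\cdot\mathbf n'$ is sub-Gaussian with a universal constant. Averaging over them gives

$$\mathbb E_0\big[(\mathbb E_vY^v)^2\big]\le1+Cd^{-\varepsilon/2}.$$

Thus the mixture $\mathbb E_v\tilde{\mathbb P}_v$ is within $Cd^{-\varepsilon/4}$ of $\mathbb P_0$ in total variation. Finally, the probability in the theorem equals $\mathbb E_v\tilde{\mathbb P}_v(\mathcal A,\tau\le t_v)$, which is at most $\mathbb E_v\tilde{\mathbb P}_v(\mathcal A)$. ∎

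## E Forecasting Derivations

For $\gamma<1/2$, recall that $\rho_*^k=\sqrt d/\Theta$. We have $d^{-1/2}\le\rho_*\le d^{-3/8}$ and $\rho_*^{2-k}/\eta=Nd^{-\nu}$.

### E.1 Lower Bounds

**Lemma E.1.** *Let $\gamma<1/2$, and define quiet steps with the exponent $\varepsilon'=\frac12\min(\varepsilon,\frac12-\gamma,\frac14)$. With probability $1-o(1)$, every step $t\le T-Nd^{-\nu+\varepsilon}$ is quiet.*

*Proof.* For such $t$, Lemma C.2 gives $t_1-t\ge\frac12\rho_*^{2-k}d^\varepsilon/\eta$. Lemma C.1(d) then gives $|z_{1,t}|^k\le C\rho_*^kd^{-\varepsilon}$.

By Lemmas B.2(a) and C.1(a,c), distinct directions $\bar w_j$ have inner products $o(1/m)$. Hence $|\Pi_tv|^2\le2\sum_ju_{j,t}^2$, and

$$\rho_t\le\Lambda^4(|z_{1,t}|+d^{-1/2})\le\Lambda^C\rho_*.$$

It follows that $\rho_t\le d^{-1/4}$ and

$$B\rho_t^{2k-2}\le\Lambda^C\sqrt d\,\rho_*^{k-2}\le\Lambda^Cd^{-1/4}.$$

Lemma C.1(b) gives $\eta\sum_{s\le t}|z_{1,s}|^{2k-2}\le C|z_{1,t}|^k$. Therefore

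$$\sum_{s\le t}B\rho_s^{2k-2}\le\Lambda^C\Theta\big(|z_{1,t}|^k+\eta Hd^{1-k}\big)\le\Lambda^C\big(d^{1/2-\varepsilon}+d^\gamma\big).$$

This proves (Q1).

For (Q2), Gaussian tails give $|\Pi_tx_i|\le\Lambda$ for all $i$ and $t\le H$, with probability $1-o(1)$. Then $|f(x_i)|\le\Lambda M=o(1)$, so $|\tilde y_i|\in[1/4,1]$.

Up to nonzero column scalings, row $i$ of $D_t$ is $\tilde y_i\iota_i^\top$, where $\iota_i=(\mathbf 1\{w_j\cdot x_i>0\})_{j\le m}$. The matrix $\mathbb E\,\iota\iota^\top$ has entries $\frac14+\frac1{2\pi}\arcsin(\bar w_j\cdot\bar w_l)$. It therefore equals $\frac14(I+\mathbf 1\mathbf 1^\top)$ up to $o(1)$ in operator norm.

Apply Hoeffding's inequality at each step at which the directions are nearly orthogonal. With probability $1-o(1)$, we get $\sum_i\iota_i\iota_i^\top\succeq(B/8)I$ at all these steps. Row $i$ of $Q_t$ thus has squared norm

$$\tilde y_i^2\,\iota_i^\top\Big(\sum_l\tilde y_l^2\iota_l\iota_l^\top\Big)^{-1}\iota_i\le\frac{128m}{B}\le\frac{\Lambda^2}{B}.\qquad∎$$

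**Proof of Theorem 2.3(a,b).** With probability $1-o(1)$, we have $T\le H$, $T=(1+o(1))\bar T$, and the conclusion of Lemma E.1.

For (a), apply Theorem 2.4 to the alarm $\min(\tau,H)$ and the event $\{\tau\le H\}$. Then average over $\mathcal F_0$ and $\Pi_0v$.

For (b), note that $\bar T$ is a function of $\mathcal F_0$ and $\Pi_0v$, so it is a constant under the conditioning in Theorem 2.4. Apply that theorem to

$$\mathcal A=\{\tau\le H,\ |\hat T/\bar T-1|\le2\vartheta\}.$$

Under $\mathbb P_0$, the log is independent of $v$. By the last claim of Lemma B.2, the average of $\mathbb P_0(\mathcal A\mid\mathcal F_0)$ is at most $Cm\vartheta$. ∎

### E.2 Upper Bounds

For a window length $n$, define the three-checkpoint statistic and its noise scales by

$$S_{j,t}=(w_{j,t-n}-w_{j,t-2n})\cdot(w_{j,t}-w_{j,t-n}),\qquad\varsigma=\eta\sqrt{n/B},\qquad\Omega=\Lambda d^{1/4}\varsigma.$$

**Lemma E.2.** *Suppose $t\le t_1$ and $|u_{j,s}|\le d^{-1/4}$ on $[t-2n,t]$. Let $\mu_1,\mu_2$ be the sums of $\eta a_{j,s}U'(u_{j,s})$ over the two windows. Then*

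$$S_{j,t}=(1+o(1))\mu_1\mu_2+O\big(\Omega(|\mu_1|+|\mu_2|)+\Omega^2\big).$$

*If $\gamma<1/2$, then under $\mathbb P_0$ we have $|S_{j,t}|\le C\Omega^2$ for all $j$ and $2n\le t\le H$, with probability $1-o(1)$.*

*Proof.* By Lemma B.1, the two increments have the form $I_l=\mu_lv+R_l+\Xi_l$, where $\Xi_l=\eta\sum_sa_s\zeta_s$. The terms of $\mu_l$ all have the same sign. Also $|U-uU'|+M\le Cd^{-1/4}|U'|$, by the hypothesis and the lower bound on overlaps in Lemma C.1(a). Hence $|R_l|\le Cd^{-1/4}|\mu_l|$.

The increment $I_1$ is known before the second window starts. So (2) gives

$$|\Xi_1\cdot v|\le\Lambda\varsigma,\qquad|\Xi_1|\le\Lambda\sqrt d\,\varsigma,\qquad|I_1\cdot\Xi_2|\le\Lambda\varsigma|I_1|.$$

Expanding $I_1\cdot I_2$ proves the first claim.

Under $\mathbb P_0$ we have $U=0$. By (2) and (3), all weights stay within $o(1)$ of their initial values. Then $\mu_l=0$ and $|R_l|\le C\eta nm\alpha^2\le\varsigma$, and the same expansion applies. ∎

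**Proof of Theorem 2.3(c).** We may assume $\varepsilon\le1/4$. Set

$$\rho=\rho_*d^{\varepsilon/k},\qquad n=\lceil\rho^{2-k}/(8\beta\eta)\rceil,$$

so that $\rho=o(d^{-1/4})$. Raise the alarm at the first $t\ge2n$ with $\max_jS_{j,t}\ge\Lambda\Omega^2$. By Lemma E.2, $\mathbb P_0(\tau\le H)\to0$.

Under $\mathbb P$, let $t_0$ be the first time at which $|z_{1,t}|\ge\rho$. Lemma C.1(d) gives $t_1-t_0=(8+o(1))n$, and $|z_{1,t}|\in[\rho,2\rho]$ on $[t_0,t_0+2n]$. On these two windows, $\mu_1$ and $\mu_2$ have the same sign and are both of order $\rho$. Meanwhile

$$\Omega^2\asymp\Lambda^2\rho^{2-k}\rho_*^k=\Lambda^2\rho^2d^{-\varepsilon}.$$

By Lemma E.2, $S_{1,t_0+2n}\asymp\rho^2$, which exceeds $\Lambda\Omega^2$. Hence $\tau\le t_0+2n$, and

$$T-\tau\ge5n\ge Nd^{-\nu-\varepsilon}.\qquad∎$$

**Proof of Theorem 2.3(d).** Take $\varepsilon_1=\frac12\min(\gamma-\frac12,\frac12)$ and $n=\lceil Nd^{-\varepsilon_1}\rceil$, so that $n=o(T)$. By Lemma C.1, every neuron has $u_{j,t}=(1+o(1))z_{j,0}$ and $a_{j,t}=(1+o(1))a_{j,0}$ for $t\le2n$. Thus

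$$\mu_1,\mu_2=(1+o(1))\,a_{j,0}\,\eta nkA\,z_{j,0}^{k-1},\qquad\Omega^2/\mu_1^2\le\Lambda^Cd^{1/2-\gamma+\varepsilon_1}\to0.$$

Lemma E.2 gives $S_{j,2n}=(1+o(1))(\eta nkA)^2z_{j,0}^{2k-2}$, uniformly in $j$. Therefore

$$\hat T=\frac1{\beta\eta}\left(\frac{\max_{j\text{ positive}}|S_{j,2n}|}{(\eta nkA)^2}\right)^{-\frac{k-2}{2k-2}}$$

equals $(1+o(1))\bar T$. It uses only the checkpoints at steps $0$, $n$ and $2n$. Theorem 2.2 completes the proof. ∎
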